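\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title[The exact SLLN under $\rho$-mixing]
{The Exact Condition for the Strong Law of Large Numbers for $\rho$-mixing Sequences and Their $L$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Kolmogorov's strong law holds for all sequences, stationary or not, with a given integrable marginal and maximal correlations $\rho(n)\le r(n)$ if and only if $\sum_k r(2^k)\E(|X|;|X|\ge2^k)<\infty$. Here $r$ is any non-increasing rate that is eventually below one. We obtain the corresponding criterion for $L$-statistics with arbitrary weights and kernels. In particular, the classical condition $\sum_k\rho(2^k)<\infty$ cannot be weakened, and $L\log L$ is the exact moment condition when no rate is given. For the Marcinkiewicz--Zygmund law we find the moment condition up to a constant in an exponent, with stationary counterexamples.
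\end{abstract}

\maketitle

\section{Introduction}

Suppose that each of the real random variables $X_1,X_2,\dots$ has distribution function $F$, and write $X_{n:1}\le\dots\le X_{n:n}$ for the first $n$ of them in increasing order. A Borel function $h$ (the kernel) and non-random numbers $c_{ni}$ (the weights) define the $L$-statistic
\begin{equation}\label{L}
L_n=\frac1n\sum_{i=1}^nc_{ni}h(X_{n:i}).
\end{equation}
The sample mean is the case $c_{ni}=1$, $h(x)=x$. We determine how much decay of correlations the strong law of large numbers (SLLN) for \eqref{L} requires when the data are not stationary.

For independent data the SLLN for $L$-statistics was proved under H\"older-type integrability conditions by van Zwet \cite{vz}. Stationary ergodic data were treated in \cite{aar} and \cite{gh}, and strongly mixing data also in \cite{za}. Baklanov \cite{bak} allowed irregular weights and non-monotone kernels. He also showed that stationarity can be replaced by $\varphi$-mixing with $\sum_k\varphi^{1/2}(2^k)<\infty$. The maximal correlation coefficients satisfy $\rho(n)\le2\varphi^{1/2}(n)$, so this hypothesis implies
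\begin{equation}\label{shao}
\sum_{k\ge0}\rho(2^k)<\infty.
\end{equation}
Under \eqref{shao}, Shao \cite{shao} proved the Kolmogorov and Marcinkiewicz--Zygmund laws with the same moments as for independent variables.

For the central limit theorem, \eqref{shao} is known to be essentially sharp; see \cite{br87,pel,br05} and, for recent work, \cite{mat}. Sharp rates for strong laws under absolute regularity and strong mixing were studied by Berbee \cite{ber} and Rio \cite{rio}. Under the interlaced version of $\rho$-mixing, which is a stronger assumption, no rate is needed \cite{pg}. To our knowledge it has not been decided whether Kolmogorov's law needs any rate under ordinary $\rho$-mixing.

We show that it does, and we give a necessary and sufficient condition for every marginal distribution and every monotone rate. The explanation is that $\rho$-mixing allows rare values to come in clusters, whose size can be exponential in the partial sums of \eqref{shao}. A value $x$ repeated $\ell$ times disturbs the mean of about $\ell x$ observations. A non-stationary sequence can choose a different $\ell$ in each dyadic block of time. It can therefore use one value $x$ in as many blocks as there are dyadic choices of $\ell$. Most of the work lies in constructing such clusters while controlling all correlations between past and future, including the non-linear ones.

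\section{Notations and Results}

\subsection{Assumptions and notations}
Let $\mathcal F_a^b$ be the $\sigma$-field generated by $X_i$, $a\le i\le b$, and put
$$
\rho(n)=\sup_{s\ge1}\sup\{|\operatorname{Corr}(\Phi,\Psi)|:\Phi\in L^2(\mathcal F_1^s),\ \Psi\in L^2(\mathcal F_{s+n}^\infty)\}.
$$
The sequence is \emph{$\rho$-mixing} if $\rho(n)\to0$.

A \emph{rate} is a non-increasing sequence $r(1),r(2),\dots$ in $[0,1]$ whose limit $r(\infty)$ is less than $1$. Nothing else is assumed about $r$. The last restriction excludes the sequence $X_1,X_1,\dots$. We denote by $\M(F,r)$ the class of all sequences with one-dimensional distributions $F$ and with $\rho(n)\le r(n)$ for every $n\ge1$. Put
$$
r_j=r(2^j),\qquad R(x)=\sum_{j\ge0:\ 2^j\le x}r_j,\quad x\ge0.
$$
The function $R$ is non-decreasing and, because $r$ is monotone,
\begin{equation}\label{R}
R(2x)\le R(x)+1,\qquad R(x^2)\le2R(x).
\end{equation}

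Throughout, $X$ has distribution function $F$ and $S_n=X_1+\dots+X_n$. Intervals of indices are sets of consecutive integers. A dyadic interval has the form $(a2^j,(a+1)2^j]$ with integers $a,j\ge0$.

For $L$-statistics we keep the notation of \cite{bak}. Let $F^{-1}$ be the quantile function, $H=h\circ F^{-1}$, and $c_n(t)=c_{ni}$ for $(i-1)/n<t\le i/n$. If $F_n$ is the empirical distribution function, then
$$
L_n=\int_0^1c_n(t)h(F_n^{-1}(t))\,dt,\qquad\text{and we set}\qquad \mu_n=\int_0^1c_n(t)H(t)\,dt.
$$
Finally, $C_n(q)=n^{-1}\sum_i|c_{ni}|^q$ for $q<\infty$, and $C_n(\infty)=\max_i|c_{ni}|$.

\subsection{SLLN for sample means}

\begin{theorem}\label{T1}
Let $r$ be a rate and $\E|X|<\infty$. Then $S_n/n\to\E X$ a.s.\ for every sequence in $\M(F,r)$ if and only if
\begin{equation}\label{crit}
\E|X|R(|X|)=\sum_{k\ge0}r(2^k)\,\E\bigl(|X|;\,|X|\ge2^k\bigr)<\infty.
\end{equation}
If \eqref{crit} fails, some sequence in $\M(F,r)$ satisfies $\limsup_n|S_n|/n=\infty$ a.s.
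\end{theorem}

\textsc{Remark.} If $r(n)$ is of order $(\log n)^{-a}$ with $0<a<1$, then \eqref{crit} means $\E|X|\log^{1-a}(1+|X|)<\infty$. For $a=1$ it means $\E|X|\log\log(3+|X|)<\infty$. The counterexamples cannot be stationary, by Birkhoff's theorem.

\begin{corollary}
{\rm(a)} For a given rate $r$, Kolmogorov's law holds in $\M(F,r)$ for all $F$ with a finite mean if and only if $\sum_kr(2^k)<\infty$.

{\rm(b)} For a given $F$ with a finite mean, it holds for all $\rho$-mixing sequences with marginal $F$ if and only if $\E|X|\log(1+|X|)<\infty$. In that case it is enough that $\rho(m)<1$ for a single $m$.
\end{corollary}

Part (a) follows because, for unbounded $R$, some integrable $X$ violates \eqref{crit}. Sufficiency in (b) follows from $R(x)\le1+\log_2x$, $x\ge1$. For necessity put $a_k=\E(|X|;|X|\ge2^k)$ and suppose that $\sum a_k=\infty$. Let $r(n)=(2+a_0+\dots+a_k)^{-1}$ for $2^k\le n<2^{k+1}$. Then $r(n)\to0$, and $\sum r_ka_k=\infty$ by the Abel--Dini theorem.

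\subsection{SLLN for $L$-statistics}

\begin{theorem}\label{T2}
Let $r$ be a rate, $1\le p<\infty$, $1/p+1/q=1$ and $\E|h(X)|^p<\infty$. The following statements are equivalent.

{\rm(a)} $\E|h(X)|^pR(|h(X)|)<\infty$.

{\rm(b)} For every sequence in $\M(F,r)$,
$$
\int_0^1|h(F_n^{-1}(t))-H(t)|^p\,dt\to0\quad\text{a.s.}
$$

{\rm(c)} For every sequence in $\M(F,r)$ and all weights with $\sup_nC_n(q)<\infty$, we have $L_n-\mu_n\to0$ a.s.

If {\rm(a)} fails, there are a sequence in $\M(F,r)$ and non-random weights with $C_n(q)=1$ for which $\mu_n$ is bounded and $\limsup_n|L_n|=\infty$ a.s.
\end{theorem}

\textsc{Remark.} Under \eqref{shao} condition (a) is automatic. So Theorem \ref{T2} contains Theorem 2 of \cite{bak} under its moment assumption (ii). Our counterexamples are not claimed to be $\varphi$-mixing, and we assert no necessity within that smaller class.

\subsection{Rates of convergence}
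For a smaller normalization the factor $R$ moves into an exponent, and stationarity no longer helps.

\begin{theorem}\label{T3}
Let $1<p<2$, $r(\infty)=0$ and $\E|X|<\infty$.

{\rm(a)} If $\E|X|^p\exp\{6(p-1)R(|X|)\}<\infty$, then for every sequence in $\M(F,r)$
\begin{equation}\label{MZ}
n^{-1/p}(S_n-n\E X)\to0\quad\text{a.s.}
\end{equation}

{\rm(b)} If $\E|X|^p\exp\{(p-1)R(|X|)/514\}=\infty$, then $\M(F,r)$ contains a strictly stationary sequence with $\limsup_nn^{-1/p}|S_n-n\E X|=\infty$ a.s.
\end{theorem}

\textsc{Remark.} Apply the theorem to the rates $\min(1,cr(n))$, $c>0$. It shows that \eqref{MZ} holds for all sequences with marginal $F$ and $\rho(n)=O(r(n))$ if and only if
$$
\E|X|^pe^{cR(|X|)}<\infty\quad\text{for every }c>0.
$$
The same criterion is valid for stationary sequences alone. Theorem \ref{T3} also shows that Shao's condition \eqref{shao} cannot be weakened for any $p\in(1,2)$, even under stationarity. We do not determine the best constant in the exponent. Part (a), with an unspecified constant, can also be derived from the maximal inequality of \cite{shao}; the new content of the theorem is part (b).

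\section{Proofs}

\subsection{Proof of Theorem 1: sufficiency}
Fix a sequence in $\M(F,r)$ and put
$$
\Pi_k=\prod_{j=0}^{k-1}\bigl(1+r_{\lfloor j/3\rfloor}\bigr),\qquad \Pi_0=1.
$$
Then $\Pi_k$ is non-decreasing, $\Pi_{l+s}\le\Pi_l\Pi_s$, and $\Pi_s^{1/s}\to1+r(\infty)$. The first lemma is the standard doubling estimate, which goes back to Ibragimov \cite{ib}.

\begin{lemma}\label{var}
If $\sigma^2=\Var f(X)<\infty$ and $I$ is an interval with $|I|\le2^k$, then
$$
\Var\sum_{i\in I}f(X_i)\le64\cdot2^k\Pi_k\sigma^2.
$$
\end{lemma}

\begin{proof}
Let $v_k$ be the supremum of the standard deviations over such intervals, so that $v_0=\sigma$. Split an interval of length at most $2^{k+1}$ into its first $2^k$ points, the next $2^{\lfloor k/3\rfloor}-1$ points, and the rest (some parts may be shorter or empty). This gives
$$
v_{k+1}\le\bigl(2(1+r_{\lfloor k/3\rfloor})\bigr)^{1/2}v_k+2^{k/3}\sigma.
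$$
Divide by $(2^{k+1}\Pi_{k+1})^{1/2}$ and iterate. We obtain
$$
v_k(2^k\Pi_k)^{-1/2}\le\sigma+\sigma\sum_{j\ge0}2^{-j/6-1/2}<8\sigma\qquad(\sigma>0).\qedhere
$$
\end{proof}

The next lemma covers Theorem \ref{T3}(a) as well. The use of a time grid that depends on the size of the summands follows Rio \cite{rio2}.

\begin{lemma}\label{suff}
Let $f\ge0$ be a Borel function and $Y=f(X)$. Suppose that either

{\rm(i)} $p=1$ and $\E Y(1+R(Y))<\infty$, or

{\rm(ii)} $1<p<2$, $r(\infty)=0$ and $\E Y^pe^{6(p-1)R(Y)}<\infty$.

\noindent Then $n^{-1/p}\sum_{i\le n}(f(X_i)-\E Y)\to0$ a.s.
\end{lemma}

\begin{proof}
Put $\gamma=1/p-1/2$, $f_0=f1\{f\le1\}$, $m_0=1$, and for $l\ge1$
$$
f_l=f1\{2^{l-1}<f^p\le2^l\},\qquad m_l=2^l\Prob(2^{l-1}<Y^p\le2^l).
$$
Then $\sum m_l<\infty$, $\E f_l(X)\le2^{l/p-l}m_l$ and $\E f_l(X)^2\le2^{2\gamma l}m_l$. If $l\ge1$ and $Y^p>2^{l-1}$, then $\log\Pi_l\le3R(2^{(l-1)/3})\le3R(Y)$. Therefore
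\begin{equation}\label{ml}
\sum_lm_l\log\Pi_l<\infty\ \text{ in case (i)},\qquad
\sum_lm_l\Pi_l^{2(1-1/p)}<\infty\ \text{ in both cases}.
\end{equation}

Let $T_{n,l}=\sum_{i\le n}(f_l(X_i)-\E f_l(X))$, and for $0\le l\le k$ let
$$
Q_{k,l}=2^{-k/p}\max\{|T_{n,l}|:\ 0\le n\le2^k,\ 2^l\text{ divides }n\}.
$$
Since $f_l\ge0$, we have $|T_{n,l}|\le2^{k/p}Q_{k,l}+2^{l/p}m_l$ for all $n\le2^k$. Moreover $\sum_{l\le k}2^{l/p}m_l=o(2^{k/p})$. The levels $l>k$ are negligible for $n\le 2^k$, by the Borel--Cantelli lemma and the relations
$$
\sum_k2^k\Prob(Y^p>2^k)<\infty,\qquad 2^{k-k/p}\E(Y;Y^p>2^k)\le\E(Y^p;Y^p>2^k)\to0.
$$
So it suffices to prove that $\sum_{l\le k}Q_{k,l}\to0$ a.s.

Write $s=k-l$. The triangle inequality gives
\begin{equation}\label{first}
\E Q_{k,l}\le2\cdot2^{s(1-1/p)}m_l.
\end{equation}
Each interval $(0,n]$ in the definition of $Q_{k,l}$ is a union of dyadic intervals, at most one of each length $2^j$, $l\le j\le k$. For each $j$, bound the maximum over these intervals by the square root of the sum of squares, and apply Lemma \ref{var}. Thus
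\begin{equation}\label{second}
\|Q_{k,l}\|_2\le8(s+1)2^{-\gamma s}(\Pi_km_l)^{1/2}\le C2^{-\delta s}(\Pi_lm_l)^{1/2}
\end{equation}
for some $C,\delta>0$ not depending on $k,l$. The last step uses $\Pi_k\le\Pi_l\Pi_s$. In case (i) it is valid for small $\delta$ because $r(\infty)<1$. In case (ii) we take $\delta=\gamma/2$.

Put $s_l=(\gamma/\delta)\log_2\Pi_l$. By \eqref{first},
$$
\sum_k\sum_{l:\ l\le k\le l+s_l}\E Q_{k,l}\le2\sum_lm_l\sum_{0\le s\le s_l}2^{s(1-1/p)}.
$$
The inner sum is at most $1+s_l$ in case (i), and it is $O(\Pi_l^{2(1-1/p)})$ in case (ii). So the series converges by \eqref{ml}.

For the remaining pairs, $l+s_l<k$, we rewrite \eqref{second} as
$$
\|Q_{k,l}\|_2\le C2^{-\delta(k-l-s_l)}\Pi_l^{1-1/p}m_l^{1/2}.
$$
The numbers $l+s_l$ increase by at least $1$ at each step. Hence the factors $2^{-\delta(k-l-s_l)}$, restricted to $l+s_l<k$, have uniformly bounded sums over $l$ and over $k$. By the Cauchy--Schwarz inequality and \eqref{ml},
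$$
\sum_k\E\Bigl(\sum_{l:\ l+s_l<k}Q_{k,l}\Bigr)^2\le C'\sum_lm_l\Pi_l^{2(1-1/p)}<\infty.
$$
Both parts of $\sum_{l\le k}Q_{k,l}$ therefore tend to zero a.s.
\end{proof}

Case (i), applied to the positive and negative parts of $X$, proves that \eqref{crit} is sufficient.

\subsection{Proof of Theorem 1: necessity}
We first construct a single cluster by a branching rule. The point of the following lemma is that the mean size of the cluster is a product over all scales, while the dependence across a gap is bounded by the rate at that gap alone.

\begin{lemma}\label{tree}
Let $K\ge0$, let $0\le b_j\le r_j/256$ for $1\le j\le K$, and put $\ell=\prod_{j=1}^K(1+b_j)$. There is a random non-empty set $\Gamma\subset\{1,\dots,2^K\}$, with law depending continuously on the $b_j$, that has the following properties.

{\rm(a)} $\E|\Gamma|=\ell$ and $\Prob(|\Gamma|\ge\ell/2)\ge1/8$.

{\rm(b)} Let $s<t$ be integers, $\Phi=f_-(\Gamma\cap(-\infty,s])$ and $\Psi=f_+(\Gamma\cap[t,\infty))$, where $f_-(\varnothing)=f_+(\varnothing)=0$. Then
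$$
|\E\Phi\Psi|\le r(t-s)\|\Phi\|_2\|\Psi\|_2.
$$
\end{lemma}

\begin{proof}
Independently of all others, each dyadic interval of length $2^j$, $1\le j\le K$, selects both of its halves with probability $b_j$. It selects only the left half, or only the right half, with probability $(1-b_j)/2$ each. Declare $(0,2^K]$ occupied, and declare the selected halves of an occupied interval occupied. Let $\Gamma$ be the set of occupied points. A dyadic interval is occupied exactly when it meets $\Gamma$.

(a) Let $N_j$ be the number of occupied intervals of length $2^j$. Its mean is $n_j=\prod_{i>j}(1+b_i)$, and $\E N_{j-1}^2\le(1+b_j)^2\E N_j^2+b_jn_j$. Hence
$$
\frac{\E N_{j-1}^2}{n_{j-1}^2}\le\frac{\E N_j^2}{n_j^2}+\frac{b_j}{n_{j-1}}
=\frac{\E N_j^2}{n_j^2}+\frac1{n_j}-\frac1{n_{j-1}}.
$$
Since $N_K=1$, summation gives $\E|\Gamma|^2\le2\ell^2$. Now use the Paley--Zygmund inequality.

(b) We may assume that $1\le s<t\le2^K$ and $f_\pm\ge0$. Let $\xi$ be the last point of $\Gamma$ in $(-\infty,s]$, and let $\zeta$ be the first point of $\Gamma$ in $[t,\infty)$. If such a point does not exist, give the variable a separate value $\partial$.

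Given $x\in\Gamma$, the parts of $\Gamma$ to the left and to the right of $x$ are independent. Indeed, the condition only requires each dyadic interval containing $x$ to select the half containing $x$. The selections therefore remain independent, and each of them affects $\Gamma$ on one side of $x$ only. Now
$$
\{\xi=x\}=\{x\in\Gamma\}\cap\{\Gamma\cap(x,s]=\varnothing\}\qquad(x\le s),
$$
and on this event $\Phi=f_-(\Gamma\cap(-\infty,x])$. It follows that replacing $\Phi$ by $\E(\Phi\mid\xi)$ does not change $\E\Phi\Psi$. In the same way we may then replace $\Psi$ by $\E(\Psi\mid\zeta)$. The norms do not increase. So we assume that $\Phi=\phi_-(\xi)$ and $\Psi=\phi_+(\zeta)$, where $\phi_\pm\ge0$ and $\phi_\pm(\partial)=0$.

Let $z_j$, $j_0\le j\le K$, be the dyadic intervals that contain both $s$ and $t$, with $|z_j|=2^j$. Since $2^j>t-s$, we have $b_j\le r(t-s)/256$ for these $j$. Let $z_j'$ and $z_j''$ be the left and right halves of $z_j$, and let $O_j$ be the event that $z_j$ is occupied. Define
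\begin{align*}
A_j&=\E\bigl(\phi_-(\text{last point of }\Gamma\cap z_j'\cap(-\infty,s])\bigm|z_j'\text{ is occupied}\bigr),\\
B_j&=\E\bigl(\phi_+(\text{first point of }\Gamma\cap z_j''\cap[t,\infty))\bigm|z_j''\text{ is occupied}\bigr),
\end{align*}
with the same convention for empty sets.

If $\xi$ and $\zeta$ both exist, the smallest dyadic interval containing them is one of the $z_j$, and $\xi\in z_j'$, $\zeta\in z_j''$. In particular, $z_j$ is occupied and has selected both halves. The two halves then develop independently, so
$$
\E\Phi\Psi\le\sum_j\Prob(O_j)b_jA_jB_j.
$$
Suppose instead that $z_j$ is occupied and selects only its left half. As $s\in z_j$, the last point of $\Gamma\cap z_j'\cap(-\infty,s]$, if there is one, is then $\xi$. Hence
$$
\E(\Phi\mid O_j)\ge\frac{1-b_j}2A_j\ge\frac{A_j}4.
$$
Symmetrically, $\E(\Psi\mid O_j)\ge B_j/4$. Consequently
\begin{equation}\label{hardy}
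\E\Phi\Psi\le\frac{r(t-s)}{16}\sum_{j=j_0}^K\Prob(O_j)\,\E(\Phi\mid O_j)\,\E(\Psi\mid O_j).
\end{equation}

The events $O_j$ increase with $j$, and $\Prob(O_{j-1})=\frac12(1+b_j)\Prob(O_j)\le\frac34\Prob(O_j)$ for $j>j_0$. With $O_{j_0-1}=\varnothing$, this gives $\Prob(O_j)\le4\Prob(O_j\setminus O_{j-1})$ for all $j\ge j_0$. Put $\Phi^*=\max_j\E(\Phi\mid O_j)1_{O_j}$, and define $\Psi^*$ likewise. The sum in \eqref{hardy} is at most $4\E\Phi^*\Psi^*$. Finally, $O_j$ is an atom of $\sigma(O_K,\dots,O_j)$, and these $\sigma$-fields form a filtration as $j$ decreases. Doob's inequality gives $\|\Phi^*\|_2\le2\|\Phi\|_2$ and $\|\Psi^*\|_2\le2\|\Psi\|_2$. This proves (b).
\end{proof}

Next we assemble the clusters into a stationary sequence with marginal exactly $F$. We take minima over a Poisson process, as in the representation of max-stable processes \cite{dh}.

Let $\psi\ge0$ be a Borel function such that $Y=\psi(X)$ is not essentially bounded. Choose $y_0\ge1$ with $\Prob(Y>y_0)\le1/4$, and define $u_0>0$ by $1-e^{-u_0}=\Prob(Y>y_0)$. Let $W$ be a standard exponential variable. Choose a Borel function $g$ such that $g(W)$ has distribution function $F$ and
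$$
y(u):=\psi(g(u))>y_0\quad\text{for }0<u<u_0.
$$
To obtain $g$, use on $(0,u_0)$ and on $[u_0,\infty)$ the quantile transforms of the conditional laws of $X$ given $Y>y_0$ and given $Y\le y_0$, modified on a null set if necessary. For every Borel $\chi\ge0$,
\begin{equation}\label{change}
\int_0^{u_0}\chi(y(u))\,du\ge\int_0^{u_0}\chi(y(u))e^{-u}\,du=\E(\chi(Y);Y>y_0).
\end{equation}
When $\psi(x)=x_+$ and $\E|X|<\infty$, we make the particular choice $g(u)=F^{-1}(e^{-u})$, which is non-increasing, and we also require $y_0\ge(12\E|X|)^2$. We call this the \emph{monotone case}.

For $y\ge1$ put
$$
K(y)=\lfloor\tfrac12\log_2y\rfloor,\qquad \ell^*(y)=\prod_{j=1}^{K(y)}(1+r_j/256).
$$
Since $\log(1+r_j/256)\ge r_j/257$ and $\sum_{j=1}^{K(y)}r_j\ge R(y)/2-1$ by \eqref{R}, we have
\begin{equation}\label{ell}
\ell^*(y)\ge\tfrac12e^{R(y)/514}.
\end{equation}

Call a Borel function $\ell$ on $(0,\infty)$ \emph{admissible} if $1\le\ell(u)\le\ell^*(y(u))$ for $u<u_0$ and $\ell(u)=1$ for $u\ge u_0$. Fix such a function. For $u<u_0$, let $\Gamma_u$ be the set from Lemma \ref{tree} with $K=K(y(u))$ and $b_j=\theta r_j/256$. Here $\theta$ is the smallest number in $[0,1]$ for which $\E|\Gamma_u|=\ell(u)$. For $u\ge u_0$ let $\Gamma_u=\{1\}$.

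Let $\eta$ be a Poisson process of pairs $(u,A)$, where $u>0$ and $A$ is a non-empty finite subset of $\mathbb Z$, with the $\sigma$-finite intensity
\begin{equation}\label{Lam}
\Lambda(du,\{A\})=\frac{du}{\ell(u)}\sum_{a\in\mathbb Z}\Prob(\Gamma_u+a=A).
\end{equation}
Define
\begin{equation}\label{proc}
W_i=\min\{u:\ (u,A)\in\eta\text{ for some }A\ni i\},\qquad X_i=g(W_i).
\end{equation}

\begin{lemma}\label{pois}
For every admissible $\ell$, the sequence \eqref{proc} is strictly stationary and belongs to $\M(F,r)$.
\end{lemma}

\begin{proof}
The measure $\Lambda$ is invariant under translations of $A$, which gives stationarity. Since $\sum_a\Prob(i\in\Gamma_u+a)=\ell(u)$, the first coordinates of the points with $i\in A$ form a Poisson process of unit rate. So $W_i$ is standard exponential and $X_i$ has distribution function $F$.

Fix $s<t$. Let $\mathcal H_-$ be the closed subspace of $L^2(\Lambda)$ formed by the functions $f(u,A\cap(-\infty,s])$ with $f(u,\varnothing)=0$. Define $\mathcal H_+$ in the same way from $[t,\infty)$, and let $P_\pm$ be the orthogonal projections onto these subspaces. Apply Lemma \ref{tree}(b) for each $u$ and $a$ in \eqref{Lam}, and then the Cauchy--Schwarz inequality in $(u,a)$. This gives $|\langle f_-,f_+\rangle|\le r(t-s)\|f_-\|\|f_+\|$ for $f_\pm\in\mathcal H_\pm$. Equivalently,
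$$
\|P_-P_+\|\le r(t-s).
$$

We use the Fock space representation \cite[Theorem 1.1]{lp}, which states the following. For a bounded measurable function $\Phi$ of a Poisson process with $\sigma$-finite intensity $\Lambda$, put
$$
D_x\Phi(\eta)=\Phi(\eta+\delta_x)-\Phi(\eta),\qquad
\Phi_m(x_1,\dots,x_m)=\E D_{x_1}\cdots D_{x_m}\Phi(\eta).
$$
Then $\Phi_m\in L^2(\Lambda^m)$, and for any two such functions
\begin{equation}\label{fock}
\Cov(\Phi,\Psi)=\sum_{m\ge1}\frac1{m!}\langle\Phi_m,\Psi_m\rangle.
\end{equation}

Let $\Phi$ be a bounded function of the $W_i$, $i\le s$, and $\Psi$ a bounded function of the $W_i$, $i\ge t$. Adding a point $(u,A)$ only replaces $W_i$ by $\min(W_i,u)$ for $i\in A$. Hence $\Phi_m$ depends on each argument $(u,A)$ only through $(u,A\cap(-\infty,s])$, and it vanishes if one of these intersections is empty. Thus $\Phi_m\in\mathcal H_-^{\otimes m}$, and likewise $\Psi_m\in\mathcal H_+^{\otimes m}$. Therefore
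$$
|\langle\Phi_m,\Psi_m\rangle|=|\langle\Phi_m,(P_-P_+)^{\otimes m}\Psi_m\rangle|\le r(t-s)^m\|\Phi_m\|\|\Psi_m\|.
$$
By \eqref{fock} and the Cauchy--Schwarz inequality, $|\Cov(\Phi,\Psi)|\le r(t-s)(\Var\Phi\,\Var\Psi)^{1/2}$. Bounded functions are dense in $L^2$, so $\rho(t-s)\le r(t-s)$.
\end{proof}

We now estimate the probability of seeing a cluster in the block $I_k=(2^k,2^{k+1}]$.

\begin{lemma}\label{hit}
Let $\ell$ be admissible, and let $D\subset(0,u_0)$ be a Borel set on which $y(u)\le4^{k-1}$. Put
$$
\lambda=\min\Bigl(1,\ 2^{k-4}\int_D\frac{du}{\ell(u)}\Bigr).
$$
The sequence \eqref{proc} has the following properties.

{\rm(a)} With probability at least $\lambda/6$, there is $u\in D$ such that the value $g(u)$ occurs at least $\ell(u)/4$ times among the $X_i$, $i\in I_k$.

{\rm(b)} In the monotone case there is an event of probability at least $\lambda/6$, determined by the points $(u,A)\in\eta$ with $A\subset I_k$, on which
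$$
\sum_{i\in J}(X_i-\E X)\ge\ell(u)y(u)/4
$$
for some $u\in D$ and some interval $J\subset I_k$.
\end{lemma}

\begin{proof}
For $u\in D$ we have $2^{K(y(u))}\le y(u)^{1/2}\le2^{k-1}$. So at least $2^{k-1}$ translates of $(0,2^{K(y(u))}]$ lie in $I_k$. By Lemma \ref{tree}(a), the set
$$
\{(u,A):\ u\in D,\ A\subset I_k,\ |A|\ge\ell(u)/2\}
$$
has $\Lambda$-measure at least $\lambda$. As $\Lambda$ has no atoms, this set has a subset $\mathcal G$ of measure exactly $\lambda$. With probability $\lambda e^{-\lambda}\ge\lambda/3$, the process $\eta$ has exactly one point in $\mathcal G$. Condition on this event and on the point $(u,A)$. The law of $\eta$ outside $\mathcal G$ is not affected.

(a) For $i\in A$ we have $W_i=u$, unless a point outside $\mathcal G$ with a smaller first coordinate covers $i$. This has probability at most $1-e^{-u_0}\le1/4$. By Markov's inequality, with conditional probability at least $1/2$ we have $W_i=u$ for at least half of the $i\in A$.

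(b) Let $W_i'$ be the smallest $u'\ge u_0$ with $(u',\{i\})\in\eta$, and let $Z_i=g(W_i')$. These variables depend only on points outside $\mathcal G$. Each $W_i'$ is distributed as $W$ given $W\ge u_0$, so $\E|Z_i|\le2\E|X|$. Since $g$ is non-increasing, $X_i\ge Z_i$ for all $i$, and $X_i\ge y(u)$ for $i\in A$.

Let $J$ be the smallest interval containing $A$. Then $|J|\le y(u)^{1/2}$ and
$$
\sum_{i\in J}(X_i-\E X)\ge|A|y(u)-\sum_{i\in J}(|Z_i|+|\E X|).
$$
The last sum has conditional mean at most $3y(u)^{1/2}\E|X|\le y(u)/4$, by the choice of $y_0$. With conditional probability at least $1/2$ it is therefore at most $y(u)/2$. The right side is then at least $|A|y(u)/2\ge\ell(u)y(u)/4$. The event just described involves only the points in $\mathcal G$ and the $Z_i$, $i\in I_k$.
\end{proof}

Stationarity is given up only in the next step, where each block receives its own function $\ell$.

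\begin{lemma}\label{glue}
Suppose that $\E Y<\infty$ and $\E YR(Y)=\infty$. There are a sequence in $\M(F,r)$ and numbers $M_k\to\infty$ with the following properties.

{\rm(a)} Almost surely, for infinitely many $k$, some value $x$ occurs $w$ times among the $X_i$, $i\in I_k$, where $w\psi(x)\ge M_k2^{k-2}$.

{\rm(b)} In the monotone case, almost surely, for infinitely many $k$, some interval $J\subset I_k$ satisfies $\sum_{i\in J}(X_i-\E X)\ge M_k2^{k-2}$.
\end{lemma}

\begin{proof}
For integers $M\ge1$ and $k$ with $M2^k\le4^{k-1}$, put
$$
D_{k,M}=\{u<u_0:\ y(u)\le M2^k\le y(u)\ell^*(y(u))\}.
$$
Let $\ell_{k,M}(u)=M2^k/y(u)$ on $D_{k,M}$ and $\ell_{k,M}(u)=1$ elsewhere. This function is admissible, and Lemma \ref{hit} applies with
$$
\lambda_{k,M}=\min\Bigl(1,\ \frac1{16M}\int_{D_{k,M}}y(u)\,du\Bigr).
$$
Fix $M$. By \eqref{ell}, if $y(u)$ is large enough, then $u$ belongs to $D_{k,M}$ for at least
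$$
\log_2\ell^*(y(u))-1\ge R(y(u))/514-2
$$
values of $k$. The hypotheses and \eqref{change} now give $\sum_k\lambda_{k,M}=\infty$.

We can therefore choose $k_1<k_2<\cdots$ so that, for every $M$,
$$
M2^{k_M}\le4^{k_M-1},\qquad\sum_{k_M\le k<k_{M+1}}\lambda_{k,M}\ge1.
$$
Set $M_k=M$ for $k_M\le k<k_{M+1}$. On $I_k$, $k\ge k_1$, use the sequence \eqref{proc} with $\ell=\ell_{k,M_k}$. Take independent Poisson processes for different $k$. Fill the finitely many remaining positions with independent copies of $X$.

Let $s<t$. If $s$ and $t$ do not lie in the same block $I_k$, $k\ge k_1$, then $\mathcal F_1^s$ and $\mathcal F_t^\infty$ are independent. If they do, let $\Phi\in L^2(\mathcal F_1^s)$ and $\Psi\in L^2(\mathcal F_t^\infty)$. Averaging $\Phi$ over the earlier positions outside the block, and $\Psi$ over the later ones, preserves their covariance and does not increase their variances. By Lemma \ref{pois}, the new sequence belongs to $\M(F,r)$.

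Finally, $\ell_{k,M}(u)y(u)=M2^k$ on $D_{k,M}$, the blocks are independent, and $\sum_k\lambda_{k,M_k}=\infty$. Both assertions follow from Lemma \ref{hit} and the second Borel--Cantelli lemma.
\end{proof}

Suppose now that \eqref{crit} fails. Changing the sign of $X$ if necessary, we may assume that $\E X_+R(X_+)=\infty$. Lemma \ref{glue}(b) gives a sequence in $\M(F,r)$ for which, almost surely,
$$
\max_{n\le2^{k+1}}|S_n-n\E X|\ge M_k2^{k-3}\quad\text{for infinitely many }k.
$$
Since $M_k\to\infty$, it follows that $\limsup_n|S_n|/n=\infty$ a.s. Theorem \ref{T1} is proved.

\subsection{Proof of Theorem 2}
By \eqref{R}, condition (a) is equivalent to $\E YR(Y)<\infty$ for $Y=|h(X)|^p$.

Assume (a). We use the approximation argument of \cite[Lemma 3]{bak}, with Lemma \ref{suff} in place of the ergodic theorem. Applied to indicators, Lemma \ref{suff} shows that almost surely $F_n(x)\to F(x)$ for all rational $x$. Hence, almost surely, $F_n^{-1}(t)\to F^{-1}(t)$ for almost every $t$.

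Given $\varepsilon>0$, choose a bounded continuous $h_\varepsilon$ with $\E|h(X)-h_\varepsilon(X)|^p\le\varepsilon^p$. By bounded convergence, $h_\varepsilon\circ F_n^{-1}\to h_\varepsilon\circ F^{-1}$ in $L^p(0,1)$ a.s. By \eqref{R}, the function $|h-h_\varepsilon|^p$ satisfies condition (i) of Lemma \ref{suff}. Thus
$$
\|(h-h_\varepsilon)\circ F_n^{-1}\|_p^p=\frac1n\sum_{i\le n}|h(X_i)-h_\varepsilon(X_i)|^p\to\E|h(X)-h_\varepsilon(X)|^p\quad\text{a.s.}
$$
The triangle inequality gives $\limsup_n\|h\circ F_n^{-1}-H\|_p\le2\varepsilon$ a.s., which proves (b). Statement (c) follows from (b) by H\"older's inequality.

It remains to prove the last assertion, which also shows that (c) implies (a). Suppose that (a) fails, and take the sequence from Lemma \ref{glue} with $\psi=|h|^p$. The ranks occupied by a cluster are random, so we first choose the weights at random as well.

Let $J_n$, $n\ge1$, be independent of each other and of the data, with $J_n$ uniformly distributed over the dyadic intervals contained in $\{1,\dots,n\}$. There are fewer than $2n$ such intervals. Put
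$$
c_{ni}=(n/|J_n|)^{1/q}\,1\{i\in J_n\},
$$
where $1/q=0$ if $q=\infty$. Then $C_n(q)=1$, and so $|\mu_n|\le\|H\|_p$.

Condition on the data, and consider an index $k$ and a value $x$ as in Lemma \ref{glue}(a). For each $n\in I_{k+1}$ the value $x$ occupies at least $w$ consecutive ranks. These ranks contain a dyadic interval of length at least $w/4$. The interval $J_n$ coincides with it with probability at least $2^{-k-3}$, and in that case
$$
|L_n|^p=\frac{|J_n|}n|h(x)|^p\ge\frac{w\psi(x)}{2^{k+4}}\ge\frac{M_k}{64}.
$$
There are $2^{k+1}$ values of $n$ in $I_{k+1}$, so this happens for at least one of them with conditional probability at least $1-e^{-1/4}$. For different $k$ these events are conditionally independent. Hence $\limsup_n|L_n|=\infty$ almost surely with respect to the data and the weights together. By Fubini's theorem the same holds for some fixed choice of the intervals $J_n$. Theorem \ref{T2} is proved.

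\subsection{Proof of Theorem 3}
Part (a) is Lemma \ref{suff}(ii), applied to the positive and negative parts of $X$.

For (b) we may change the sign of $X$ so that $Y=X_+$ satisfies $\E Y^pe^{(p-1)R(Y)/514}=\infty$. By \eqref{ell}, $\E(Y^p\ell^*(Y)^{p-1};Y>y)=\infty$ for every $y\ge1$. Take the sequence \eqref{proc} in the monotone case, with
$$
\ell(u)=\ell^*(y(u)),\qquad u<u_0.
$$
By Lemma \ref{pois} it is strictly stationary and belongs to $\M(F,r)$.

Fix an integer $M\ge1$ and put
$$
D_k=\{u<u_0:\ M2^{k/p}\le y(u)\ell(u)<M2^{(k+1)/p}\}.
$$
For all large $k$ we have $y(u)\le4^{k-1}$ on $D_k$, and
$$
2^{k-4}\int_{D_k}\frac{du}{\ell(u)}\ge\frac1{32M^p}\int_{D_k}y(u)^p\ell(u)^{p-1}\,du.
$$
The sets $D_k$ with large $k$ cover all $u<u_0$ for which $y(u)$ is large. By \eqref{change}, the right sides have an infinite sum over $k$.

The events supplied by Lemma \ref{hit}(b) for different $k$ depend on disjoint parts of $\eta$. They are therefore independent, and almost surely infinitely many of them occur. On the $k$th event,
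$$
\max_{n\le2^{k+1}}|S_n-n\E X|\ge M2^{k/p}/8.
$$
The sequence does not depend on $M$, and $M$ is arbitrary. Hence $\limsup_nn^{-1/p}|S_n-n\E X|=\infty$ a.s. Theorem \ref{T3} is proved.

\end{document}
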